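# Logarithmic Regret for Episodic Continuous-Time Reinforcement Learning without a Parametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning for a controlled diffusion on the $n$-dimensional torus whose state and control coefficients are unknown Lipschitz functions. Each action is held for a time $\tau$, the state may be observed in between, and regret is measured against the best controller with the same $\tau$. For $n\le3$ we show that a greedy least-squares algorithm has expected regret $\mathcal O(\ln M)$ over $M$ episodes on an open dense set of systems, although the model class is infinite-dimensional. Dimension four is critical: the optimal regret is of order $(\ln M)^2$ for $n=4$ and $M^{(n-4)/(n+2)}$ for $n\ge5$. We determine the minimax regret up to constant factors, jointly in $M$ and $\tau$. We also prove that for $n\ge2$ any fixed observation stepsize forces polynomial regret. The analysis rests on two effects of holding an action: it makes the optimal policy two derivatives less sensitive to the model, and it lets the noise do the exploration.

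## 1 Introduction

Logarithmic regret in learning-based control is usually associated with finitely many unknown parameters. When the dynamics are known only to be Lipschitz, the available bounds grow polynomially. This paper shows that a continuous-time system under digital control can be learned with logarithmic regret even in that case.

### 1.1 Discrete-time RL

For linear-quadratic (LQ) reinforcement learning (RL), the optimal regret is of square-root order (Simchowitz and Foster, 2020). It can become logarithmic if part of the system is known (Cassel et al., 2020). Wang et al. (2025) prove logarithmic regret for nonlinear systems with finitely many parameters when the optimal policy is persistently exciting. Duan and Wainwright (2024) derive fast rates from stability properties of the Bellman operator. For Lipschitz or Hölder transitions the known rates are polynomial (Ortner and Ryabko, 2012; Jin et al., 2025).

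### 1.2 Continuous-time RL

Basei et al. (2022) found that finite-horizon LQ problems can be *self-exploring*: the optimal policy itself identifies the coefficients. Their greedy algorithm then has regret $\mathcal O((\ln M)(\ln\ln M))$. Guo et al. (2023) and Szpruch et al. (2021) treat linear dynamics with convex costs, and the latter obtain expected regret $\mathcal O((\ln M)^2)$ under self-exploration. Recently Blanchet et al. (2026) proved an $\mathcal O((\ln M)(\ln\ln M))$ bound, uniform in the stepsize, for Euler models whose drift is linear in an unknown parameter. Their benchmark is the optimal policy at the same stepsize. The model classes in these learning results are finite-dimensional. Nonparametric results, such as those of Christensen and Strauch (2023) for impulse control, give power rates.

**Issues and challenges.** Basei et al. ask how the action stepsize and the observation stepsize affect learning, and how to bound regret in continuous time, for LQ and for general systems. In their discrete-time algorithm the two stepsizes coincide and appear as an error term.

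For general systems there are two apparent obstacles to logarithmic regret. First, a Lipschitz function of $n$ variables can be estimated from $m$ episodes only with squared $L^2$ error $m^{-2/(n+2)}$. Even a quadratic performance gap then yields regret $M^{n/(n+2)}$. Second, the state coefficient must be separated from the control coefficient at every point of the state space.

**Our work and contributions.** We show that both obstacles can be overcome by separating the two stepsizes. For a fixed action stepsize, the optimal regret has the following orders.

| | $n\le3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| self-exploring Lipschitz systems | $\ln M$ | $(\ln M)^2$ | $M^{(n-4)/(n+2)}$ |
| all Lipschitz systems | $\sqrt M$ | $\sqrt{M\ln M}$ | $M^{(n+2)/(n+8)}$ |

- A system is self-exploring exactly when its optimal actions do not lie in a hyperplane. For every nonconstant state cost and any number of inputs, such systems form an open dense set (Proposition 2.1).
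- A greedy least-squares algorithm attains the first row (Theorem 2.2). Its dependence on both $M$ and $\tau$ is optimal (Theorem 2.3). The rate returns to $M^{n/(n+2)}$ as $\tau\to0$.
- The second row gives the price of dropping self-exploration (Theorem 2.4).
- For $n\ge2$, every algorithm with a fixed observation stepsize has regret at least of order $M^{n/(n+6)}$ (Theorem 2.5). Thus no reduction to a fixed discrete-time problem can give the first row.

We know of no earlier logarithmic regret bound for controlled diffusions over a class defined only by finite smoothness. The main tool is a two-sided comparison between the performance gap and a squared Sobolev norm of order $-2$, with constants independent of $\tau$.

Several ideas come from earlier work. The doubling scheme, and the division of the analysis into a performance gap and an estimation error, follow Basei et al. For linear systems, it is known that over-sampling the output can restore closed-loop identifiability (Sun and Sano, 2009). Nickl and Ray (2020) showed that, for $n\le3$, a sufficiently smooth periodic drift of an uncontrolled diffusion can be estimated at the parametric rate in negative Sobolev norms. Our estimation bound uses a duality argument of Aubin–Nitsche type. Our lower bounds use the two-point method (Tsybakov, 2009), and that of Theorem 2.4 bounds information by regret, as in Simchowitz and Foster.

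**Notation.** Let $\mathbb T=\mathbb R^n/\mathbb Z^n$, $\chi_k(x)=e^{2\pi\mathrm i k\cdot x}$ and $H_t=e^{t\Delta/2}$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb T)$, and set
$$\|v\|_{\rm Lip}=\|v\|_\infty+\operatorname{Lip}v,\qquad \|v\|_\tau=\|(1-\tau\Delta)^{-1}v\|_2 .$$
For $u\in\mathbb C^d$, let $\bar u$ be the column vector $(1,u)$. The bar never denotes conjugation, and dot products are bilinear. Unless stated otherwise, constants $c,C>0$ depend only on $n,d,T,L,R$ and $\operatorname{Lip}q$ from (H.1) below. In particular they do not depend on $\tau$ or $M$.

## 2 Problem formulation and main results

### 2.1 Nonparametric reinforcement learning problem

Let $\mathbb U=[-1,1]^d$, $\tau=T/N$ and $t_i=i\tau$. A *policy* is a sequence $\psi=(\psi_i)_{i=0}^{N-1}$ of Borel maps $\mathbb T\to\mathbb U$. The model class is
$$\Theta=\{\theta=(f,g):\mathbb T\to\mathbb R^{n\times(1+d)}\mid\|\theta\|_{\rm Lip}\le L\}.$$
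Given $\theta$ and $\psi$, the state starts from the uniform law on $\mathbb T$ and follows
$$\mathrm dX_t=\big(f(X_t)+g(X_t)U_t\big)\,\mathrm dt+\mathrm dW_t,\qquad U_t=\psi_i(X_{t_i})\ \text{ for }t\in[t_i,t_{i+1}),\tag{2.1}$$
where $W$ is a standard Brownian motion. The drift is thus $\theta(X_t)\bar U_t$. The cost is
$$J^\theta(\psi)=\mathbb E\int_0^T\big(q(X_t)+U_t^\top RU_t\big)\,\mathrm dt .$$

**H.1.** *$T>0$, $L\ge2$, $q:\mathbb T\to\mathbb R$ is Lipschitz, $R$ is symmetric positive definite, and $\tau\le\tau_0$.*

Here $\tau_0\in(0,1]$ is a small constant, in the sense of our convention, which is decreased finitely many times in the proofs. We assume (H.1) throughout.

Let $X^{x,u}$ be the state started at $x$ under the constant action $u$. Dynamic programming gives $V^\theta_N=0$ and
$$Q_i^\theta(x,u)=\tau u^\top Ru+\mathbb E\Big[\int_0^\tau q(X^{x,u}_t)\,\mathrm dt+V^\theta_{i+1}(X^{x,u}_\tau)\Big],\qquad V_i^\theta=\min_{u\in\mathbb U}Q_i^\theta(\cdot,u).$$
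The minimizer $\psi_i^\theta(x)$ is unique (Proposition 3.3), and hence continuous in $x$. The policy $\psi^\theta$ is optimal among all adapted controls that are constant on each $[t_i,t_{i+1})$. In particular, observations between action times are of no use to a controller who knows $\theta$.

The learner knows the data in (H.1), but not the true model $\theta^\star\in\Theta$. Before episode $m$, an *algorithm* chooses a policy $\psi^{(m)}$ from the earlier trajectories and independent randomness. Each episode has a fresh initial state and fresh noise. The regret is
$$\operatorname{Reg}(M)=\sum_{m=1}^M\Big(J^{\theta^\star}(\psi^{(m)})-J^{\theta^\star}(\psi^{\theta^\star})\Big).$$

### 2.2 Least-squares algorithm and its regret bound

Define the *excitation* of a policy by
$$\lambda(\psi)=\min_{x\in\mathbb T}\lambda_{\min}\Big(\sum_{i=0}^{N-1}\int_0^\tau H_s\big(\bar\psi_i\bar\psi_i^\top\big)(x)\,\mathrm ds\Big).\tag{2.2}$$
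It does not involve the unknown model. We call $\theta$ *self-exploring* if $\lambda(\psi^\theta)>0$, and set $\Theta_\alpha=\{\theta\in\Theta\mid\lambda(\psi^\theta)\ge\alpha\}$.

**Proposition 2.1.**

1. *A model $\theta$ is self-exploring if and only if the set $\{\psi_i^\theta(x)\mid i<N,\ x\in\mathbb T\}$ is not contained in an affine hyperplane of $\mathbb R^d$.*
2. *If $q$ is not constant, the self-exploring models are open and dense in $(\Theta,\|\cdot\|_\infty)$.*

**Remark 2.1 (Self-exploration by holding).** An action chosen at one point is still in force when the noise has carried the state elsewhere. Every action used somewhere is therefore tried everywhere. For $d=1$, the condition only says that the optimal action is not constant.

We now define the estimator. Suppose that a policy has been run for $m$ episodes, and that the state was recorded at the multiples of $h$, where $\tau/h\in\mathbb N$ and $h\le m^{-2}$. Put $\nu=\lceil m^{1/(n+2)}\rceil$ and
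$$\begin{aligned}
\widehat Y&=\sum_{|k|_\infty\le2\nu}\frac{\chi_k}m\sum_{j=1}^m\sum_{s}\chi_{-k}(X^j_s)\,(X^j_{s+h}-X^j_s)(\bar U^j_s)^\top,\\
\widehat G&=\sum_{|k|_\infty\le4\nu}\frac{\chi_k}m\sum_{j=1}^m\sum_{s}\chi_{-k}(X^j_s)\,\bar U^j_s(\bar U^j_s)^\top h .
\end{aligned}$$
Here $s$ runs over $\{0,h,\dots,T-h\}$, and increments are read in $[-\frac12,\frac12)^n$.

Let $\Pi_r$ be the Fourier projection onto $\{|k|_\infty\le r\}$. Let $P_\nu$ be the de la Vallée Poussin operator, with multiplier $\prod_{a=1}^n\min\{1,(2-|k_a|/\nu)_+\}$. Its convolution kernel has $L^1$ norm at most $3^n$. We take a measurable minimizer
$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\big\|\widehat Y-\Pi_{2\nu}\big((P_\nu\theta)\widehat G\big)\big\|_\tau^2 .\tag{2.3}$$
This is a least-squares problem over a compact convex set.

Finally, let $\psi^{\rm e}$ be the open-loop policy that cycles through $0$ and the $d$ coordinate vectors. Since $N\ge d+1$ for small $\tau_0$, we have $\lambda(\psi^{\rm e})\ge c$.

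> **Algorithm 1** (Nonparametric least-squares algorithm)
>
> **Input:** any $\theta_0\in\Theta$.
>
> **For** $\ell=0,1,\dots$:
> 1. Select the greedy policy $\psi^{\theta_\ell}$ if $\lambda(\psi^{\theta_\ell})\ge\kappa_\ell:=2^{-\ell/(16(n+2))}$. Otherwise select $\psi^{\rm e}$.
> 2. Run it for $2^\ell$ episodes, with an observation stepsize $h_\ell\le4^{-\ell}$ that divides $\tau$.
> 3. Compute $\theta_{\ell+1}$ from these episodes by (2.3).

To state the rate, put $y=\sqrt\tau\,M^{1/(n+2)}$ and
$$\Gamma(M,\tau)=\tau^{-n/2}\times\begin{cases}y^n,&y\le1,\\1+\ln y,&y>1,\ n\le3,\\(1+\ln y)^2,&y>1,\ n=4,\\y^{n-4},&y>1,\ n\ge5.\end{cases}$$

**Theorem 2.2.** *For every $\alpha\in(0,1]$ there is $C_\alpha\le C\alpha^{-C}$ such that, for all $\tau\le\tau_0$ and $\theta^\star\in\Theta_\alpha$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}(M)\le C_\alpha\,\Gamma(M,\tau),\qquad\forall M\in\mathbb N .$$
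*Almost surely, it selects the greedy policy in all but finitely many cycles.*

In particular, the regret is at most $C_\alpha\tau^{-n/2}(1+\ln M)$ for $n\le3$. The algorithm needs to know neither $\alpha$ nor $M$.

**Sketched proof of Theorem 2.2.** We prove that $J^{\theta^\star}(\psi^\theta)-J^{\theta^\star}(\psi^{\theta^\star})\le C\|\theta-\theta^\star\|_\tau^2$. We then show that the squared error of (2.3) in this norm is of order $D(m)/m$, where
$$D(m)=\sum_{l=0}^{l_m}2^{nl}\omega_l,\qquad\omega_l=(1+\tau4^l)^{-2},\qquad l_m=\Big\lfloor\frac{\log_2m}{n+2}\Big\rfloor .$$
The effective number of parameters $D(m)$ is bounded in $m$ exactly when $n\le3$. The regret is then of order $\sum_{m\le M}D(m)/m$. Splitting the following sum at $2^l=\tau^{-1/2}$ and summing geometric series gives
$$c\,\Gamma(M,\tau)\le\sum_{l=0}^{l_M}2^{nl}\omega_l\,(l_M-l+1)\le C\,\Gamma(M,\tau),\tag{2.4}$$
which identifies the rate.

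### 2.3 Lower bounds and the role of the two stepsizes

For the lower bounds we take any $n,T,L$ as in (H.1), and
$$d=1,\qquad R=1,\qquad q(x)=\cos(2\pi x_1).\tag{2.5}$$
In Theorems 2.3 and 2.4, algorithms may observe whole trajectories.

**Theorem 2.3.** *Assume (2.5). There are constants $\alpha_0,c>0$ such that, for all $\tau\le\tau_0$, all $M$ and every algorithm,*
$$\sup_{\theta^\star\in\Theta_{\alpha_0}}\mathbb E\operatorname{Reg}(M)\ge c\,\Gamma(M,\tau).$$

**Theorem 2.4.** *Let $\Gamma'(M,\tau)=\min_{m\in\mathbb N}\{m+MD(m)/m\}$. For each $M$, some algorithm has $\sup_{\theta^\star\in\Theta}\mathbb E\operatorname{Reg}(M)\le C\Gamma'(M,\tau)$. Under (2.5), this supremum is at least $c\Gamma'(M,\tau)$ for every algorithm.*

**Theorem 2.5.** *Assume (2.5) and $n\ge2$. Fix $\tau\le\tau_0$ and $h$ with $\tau/h\in\mathbb N$. There is $c_{\tau,h}>0$ such that every algorithm that observes the state only at multiples of $h$ satisfies*
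$$\sup_{\theta^\star\in\Theta_{\alpha_0}}\mathbb E\operatorname{Reg}(M)\ge c_{\tau,h}\,M^{n/(n+6)},\qquad\forall M\in\mathbb N .$$

**Remark 2.2 (Scope).** We treat $\tau$ as a property of the actuator, so it also constrains the benchmark. Basei et al. compare with continuously adjusted controls. For that benchmark, one must add $M$ times the difference of the two optimal values, a term that no algorithm with stepsize $\tau$ can affect. Our state space is compact, so their model on $\mathbb R^n$ is not a special case. We do not track the dependence on $T$, and we assume that (2.3) and the dynamic program are solved exactly.

## 3 Proofs of the main results

In this section a *drift* is a map $b:\mathbb T\to\mathbb C^n$ with $\|b\|_{\rm Lip}\le K:=2L(d+1)$. This includes $\theta\bar z$ for $\theta\in\Theta$ and $z\in\mathbb C^d$ with $|z|_\infty\le2$. Define
$$\begin{aligned}
S_t^bv(x)&=\mathbb E\Big[v(x+W_t)\exp\Big(\int_0^tb(x+W_s)\cdot\mathrm dW_s-\frac12\int_0^t(b\cdot b)(x+W_s)\,\mathrm ds\Big)\Big],\\
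w^b[v](t)&=S^b_tv+\int_0^tS^b_sq\,\mathrm ds .
\end{aligned}\tag{3.1}$$
By Girsanov's theorem, $Q_i^\theta(\cdot,u)=\tau u^\top Ru+w^{\theta\bar u}[V^\theta_{i+1}](\tau)$. Formula (3.1) extends $Q_i^\theta$ to an entire function of $u$.

For smooth data, $w=w^b[v]$ is the smooth solution of
$$\partial_tw=\tfrac12\Delta w+b\cdot\nabla w+q,\qquad w(0)=v,$$
and Duhamel's formula gives
$$w^b[v](\tau)-w^{b'}[v](\tau)=\int_0^\tau S^b_{\tau-t}\big((b-b')\cdot\nabla w^{b'}[v](t)\big)\,\mathrm dt .\tag{3.2}$$
The expressions (3.1) are continuous under uniform convergence of $(b,v,q)$, and mollification does not increase Lipschitz norms. It therefore suffices to prove our estimates on $w^b[v](\tau)$ for smooth data.

Complex actions serve to bound suprema over $u$ inside an integral over $x$. Let $F(x,z)$ be continuous, and entire in $z\in\mathbb C^d$. Cauchy's formula and Minkowski's inequality give, for $\varrho\ge2$ and $j\le2$,
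$$\Big\|\sup_{u\in\mathbb U}|\partial_u^jF(\cdot,u)|\Big\|_p\le C\varrho^{-j}\sup_{|z|_\infty=\varrho}\|F(\cdot,z)\|_p .\tag{3.3}$$
We always take $p\in\{2,\infty\}$, and write $\|\cdot\|_{(2)}=\|\cdot\|_\tau$ and $\|\cdot\|_{(\infty)}=\|\cdot\|_\infty$.

Lastly, put $[a]=\|a\|_\infty+\sqrt\tau\|\nabla a\|_\infty+\tau\|\Delta a\|_\infty$. The product rule gives
$$\|(1-\tau\Delta)(a\varphi)\|_2\le C[a]\,\|(1-\tau\Delta)\varphi\|_2 ,$$
and the analogous bound for $(1-\tau\Delta)^{1/2}$ with $\|a\|_{\rm Lip}$ in place of $[a]$. By duality,
$$\|av\|_\tau\le C[a]\,\|v\|_\tau,\qquad\|av\|_\tau\le C\|a\|_{\rm Lip}\|(1-\tau\Delta)^{-1/2}v\|_2 .\tag{3.4}$$

### 3.1 Stability of Kolmogorov equations and feedback controls

**Lemma 3.1.** *Let $Z$ be a smooth vector-valued function on $[0,\tau]\times\mathbb T$ with $|\partial_tZ-\frac12\Delta Z|\le C(|Z|+|\nabla Z|)+\kappa$. Then*
$$\|Z(t)\|_p+\sqrt t\,\|\nabla Z(t)\|_p\le C\big(\|Z(0)\|_p+\kappa t\big).$$

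*Proof.* Let $\mathfrak m(t)$ be the supremum of the left side over $[0,t]$. Duhamel's formula for the heat equation and the bound $\|\nabla H_tv\|_p\le Ct^{-1/2}\|v\|_p$ give
$$\mathfrak m(t)\le C(\|Z(0)\|_p+\kappa t)+C\sqrt t\,\mathfrak m(t).$$
The last term is absorbed when $\tau_0$ is small. ∎

The lemma applies with $\kappa=0$ to $S_t^bv$, and to solutions of the transposed equation $\partial_t\rho=\frac12\Delta\rho-\operatorname{div}(b\rho)$. Applying it to $Z=\nabla w$, where $w=w^b[v]$, gives
$$\|\nabla w(t)\|_\infty+\sqrt t\,\|\nabla^2w(t)\|_\infty\le C\Lambda,\qquad\Lambda:=\operatorname{Lip}v+\tau\operatorname{Lip}q .\tag{3.5}$$

The next lemma provides the gain of two derivatives. A direct estimate of (3.2) diverges logarithmically at both ends of the time interval, so the proof needs a cancellation.

**Lemma 3.2.** *For all drifts $b,b'$ and all Lipschitz $v$ and $q$, including $q=0$,*
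$$\|w^b[v](\tau)-w^{b'}[v](\tau)\|_p\le C\tau\Lambda\,\|b-b'\|_{(p)} .$$

*Proof.* For $p=\infty$, use (3.2), Lemma 3.1 and (3.5).

Let $p=2$. By linearity in $(v,q)$ we may assume $\Lambda=1$. Write $w=w^{b'}[v]$. Take a smooth $\varphi$ with $\|\varphi\|_2=1$, and let $r(t)$ be its image under the transpose of $S^b_{\tau-t}$. The integral of (3.2) against $\varphi$ equals
$$\sum_{k=1}^n\int_{\mathbb T}(b-b')_kF_k\,\mathrm dx,\qquad F_k=\int_0^\tau(\partial_kw)\,r\,\mathrm dt .$$
Clearly $\|F_k\|_2\le C\tau$. It remains to show that $\|\Delta F_k\|_2\le C$, since then $\|(1-\tau\Delta)F_k\|_2\le C\tau$.

Set $a=\partial_kw$, $A=\partial_k(b'\cdot\nabla w+q)$ and $B=\operatorname{div}(br)$, so that
$$\partial_ta=\tfrac12\Delta a+A,\qquad\partial_tr=-\tfrac12\Delta r+B .$$
By Lemma 3.1, (3.5) and $\operatorname{Lip}q\le1/\tau$,
$$\begin{gathered}\|a\|_\infty+\|r\|_2\le C,\qquad\|\nabla a\|_\infty\le Ct^{-1/2},\qquad\|A\|_\infty\le C(t^{-1/2}+\tau^{-1}),\\ \|\nabla r\|_2+\|B\|_2\le C(\tau-t)^{-1/2}.\end{gathered}\tag{3.6}$$
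The two equations imply
$$Z:=r\Delta a-a\Delta r=2\partial_t(ar)-2(Ar+aB).$$
By (3.6), the integral of $Z$ over any subinterval of $[0,\tau]$ has $L^2$ norm at most $C$. The same holds for $\nabla a\cdot\nabla r$. Now
$$\Delta(ar)=Z+2a\Delta r+2\nabla a\cdot\nabla r=-Z+2r\Delta a+2\nabla a\cdot\nabla r .$$
We use the first expression on $[0,\tau/2]$ and the second on $[\tau/2,\tau]$. It then suffices to prove
$$\int_0^{\tau/2}\|\Delta r\|_2\,\mathrm dt\le C,\qquad\int_{\tau/2}^\tau\|\Delta a\|_\infty\,\mathrm dt\le C .\tag{3.7}$$

For the first bound, the equation for $r$ gives $\frac{\mathrm d}{\mathrm dt}\|\nabla r\|_2^2\ge\frac12\|\Delta r\|_2^2-2\|B\|_2^2$. Hence $\int_0^{\tau/2}\|\Delta r\|_2^2\,\mathrm dt\le C/\tau$, and the Cauchy–Schwarz inequality applies.

For the second, the coefficients do not depend on time, so $\partial_tw$ solves the homogeneous equation. Thus, for $t\ge\tau/2$,
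$$\partial_tw(t)=S^{b'}_{t-\tau/4}\big((\tfrac12\Delta w+b'\cdot\nabla w)(\tau/4)\big)+S^{b'}_{t-\tau/4}\,q .$$
The argument of the first term is bounded by $C\tau^{-1/2}$, so by Lemma 3.1 that term has gradient at most $C/\tau$. The second term has gradient at most $C\operatorname{Lip}q\le C/\tau$, by (3.5) with zero source. Therefore $\|\Delta a\|_\infty\le2\|\partial_ta\|_\infty+2\|A\|_\infty\le C/\tau$ on $[\tau/2,\tau]$. This proves (3.7). ∎

**Proposition 3.3.** *Let $\theta,\theta'\in\Theta$, $\sigma=\|\theta-\theta'\|_{(p)}$ and $i<N$. Then:*

1. *$\operatorname{Lip}V_i^\theta\le C$, and $|\partial_u^2Q_i^\theta-2\tau R|\le C\tau^{3/2}$ on $\mathbb T\times\mathbb U$.*
2. *$\|\psi_i^\theta-\psi_i^{\theta'}\|_p\le C\sigma$, and $\int_0^\tau\|\nabla H_t(V^\theta_{i+1}-V^{\theta'}_{i+1})\|_p\,\mathrm dt\le C\tau\sigma$.*
3. *$\int_{\mathbb T}\big(Q_i^\theta(x,\psi_i^{\theta'}(x))-V_i^\theta(x)\big)\,\mathrm dx\le C\tau\|\theta-\theta'\|_\tau^2$.*

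*Proof.* Driving two initial states by the same noise gives
$$\operatorname{Lip}V_i^\theta\le e^{K\tau}(\operatorname{Lip}V^\theta_{i+1}+\tau\operatorname{Lip}q).$$
Hence $\operatorname{Lip}V_i^\theta\le C$.

Let $w=w^{\theta\bar u}[V^\theta_{i+1}]$ with mollified data, and let $g_j$ be the columns of $g$. The function $w_j=\partial_{u_j}w$ solves the equation of $w$ with zero initial value and source $g_j\cdot\nabla w$. Lemma 3.1 gives $\|\nabla w_j\|_\infty\le C\sqrt\tau$. The function $\partial_{u_j}\partial_{u_k}w$ has source $g_j\cdot\nabla w_k+g_k\cdot\nabla w_j$, so it is bounded by $C\tau^{3/2}$. This bound passes to the limit by (3.3), which proves Item 1.

For small $\tau_0$, the function $Q_i^\theta(x,\cdot)$ is therefore strongly convex, and
$$Q_i^\theta(x,u)-V_i^\theta(x)\ge c\tau|u-\psi_i^\theta(x)|^2,\qquad u\in\mathbb U.\tag{3.8}$$

Put $v_i=V_i^\theta-V_i^{\theta'}$ and $E_i=Q_i^\theta-Q_i^{\theta'}-H_\tau v_{i+1}$. Then
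$$E_i(\cdot,z)=(S_\tau^{\theta\bar z}-H_\tau)v_{i+1}+\big(w^{\theta\bar z}[V_{i+1}^{\theta'}]-w^{\theta'\bar z}[V^{\theta'}_{i+1}]\big)(\tau).\tag{3.9}$$
Define
$$\eta_i=\Big\|\sup_{u\in\mathbb U}(|E_i|+|\partial_uE_i|)\Big\|_p,\qquad\beta_i=\int_0^\tau\|\nabla H_tv_{i+1}\|_p\,\mathrm dt .$$
By (3.2) with $b'=0$ and $q=0$, the first term in (3.9) has norm at most $C\beta_i$. Lemma 3.2 and (3.3) now give
$$\eta_i\le C(\beta_i+\tau\sigma).$$

Taking minima over $u$ shows that $e_i=v_i-H_\tau v_{i+1}$ satisfies $\|e_i\|_p\le\eta_i$. Since $v_{i+1}=\sum_{i<j<N}H_{(j-i-1)\tau}e_j$, we obtain
$$\beta_i\le C\sum_{i<j<N}\sqrt{\frac{\tau}{j-i}}\;\eta_j .$$
For $\gamma>0$ we have $\sum_{k\ge1}\sqrt{\tau/k}\,e^{-\gamma\tau k}\le\sqrt{\pi/\gamma}$. Hence $\eta=\max_ie^{\gamma t_i}\eta_i$ satisfies $\eta\le Ce^{\gamma T}\tau\sigma+C\gamma^{-1/2}\eta$. Choosing $\gamma$ to be a large constant gives $\eta_i+\beta_i\le C\tau\sigma$.

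Fix $x$, and let $u=\psi_i^\theta(x)$ and $u'=\psi_i^{\theta'}(x)$. By (3.8) and the optimality of $u'$ for $\theta'$,
$$c\tau|u-u'|^2\le Q_i^\theta(x,u')-V_i^\theta(x)\le E_i(x,u')-E_i(x,u)\le|u-u'|\sup_{\mathbb U}|\partial_uE_i(x,\cdot)| .$$
Thus $|u-u'|\le C\tau^{-1}\sup|\partial_uE_i|$ and $Q_i^\theta(x,u')-V_i^\theta(x)\le C\tau^{-1}\sup|\partial_uE_i|^2$. Items 2 and 3 follow. ∎

By Item 2 and (2.2),
$$|\lambda(\psi^\theta)-\lambda(\psi^{\theta'})|\le C\|\theta-\theta'\|_\infty .\tag{3.10}$$

*Proof of Proposition 2.1.* The matrix in (2.2) is continuous in $x$. Since the heat kernel is positive, a vector $v$ lies in its null space exactly when $v\cdot\bar\psi_i^\theta\equiv0$ for all $i$. This proves Item 1. Openness follows from (3.10).

For density, fix $\tau$, and consider the last action and the Gram determinant
$$\mathcal D(\theta)=\det\int_{\mathbb T}\bar\psi^\theta_{N-1}(\bar\psi^\theta_{N-1})^\top\mathrm dx .$$
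If $\mathcal D(\theta)\ne0$, then $\theta$ is self-exploring. Lemma 3.2 with $v=0$, together with (3.3), gives $|\partial_uw^{\theta\bar u}[0](\tau)|\le C\tau^2$. Comparison with $u=0$ then gives $|\psi^\theta_{N-1}|\le C\tau<1$. So $\psi_{N-1}^\theta$ solves $\partial_uQ^\theta_{N-1}=0$.

By (3.1), Proposition 3.3(1) and the analytic implicit function theorem, applied uniformly in $x$, the function $\mathcal D$ is real analytic on every segment in $\Theta$. As $\Theta$ is convex, it suffices to find one model with $\mathcal D\ne0$.

For smooth vector fields $\gamma$, let
$$\mathcal K\gamma=\int_0^\tau H_{\tau-t}\big(\gamma\cdot\nabla w^0[0](t)\big)\,\mathrm dt .$$
This is the derivative of $w^{\varepsilon\gamma}[0](\tau)$ at $\varepsilon=0$, so $\|\mathcal K\gamma\|_2\le C\|\gamma\|_\tau$ by Lemma 3.2. Choose $j\in\mathbb Z^n\setminus\{0\}$ with $\hat q(j)\ne0$. The functions $|k|^2\mathcal K(\chi_kj)$ are bounded in $L^2$. Their Fourier coefficients at $k+j$ equal
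$$2\pi\mathrm i|j|^2\hat q(j)\,|k|^2\int_0^\tau e^{-2\pi^2|k+j|^2(\tau-t)}\int_0^te^{-2\pi^2|j|^2s}\,\mathrm ds\,\mathrm dt,$$
which has a nonzero limit as $|k|\to\infty$. This bounded family is therefore not relatively compact, and $\mathcal K$ has infinite rank.

Choose real $g_1,\dots,g_d$ such that $1,\mathcal Kg_1,\dots,\mathcal Kg_d$ are linearly independent. For $\theta=(0,\varepsilon g)$, the first-order condition gives $\varepsilon^{-1}\psi^\theta_{N-1}\to-(2\tau R)^{-1}(\mathcal Kg_a)_{a\le d}$ uniformly as $\varepsilon\to0$. Hence $\mathcal D(\theta)\neq0$ for small $\varepsilon>0$. ∎

### 3.2 Coverage and regularity of occupation densities

Fix $\theta\in\Theta$ and a policy $\psi$. For a bounded Borel function $\zeta$ on $\mathbb U$, define $G_\zeta$ by
$$\int_{\mathbb T}\varphi\,G_\zeta=\mathbb E\int_0^T\varphi(X_t)\zeta(U_t)\,\mathrm dt .$$
Let $G=G_{\bar u\bar u^\top}$. No continuity of $\psi$ is needed in the next lemma.

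**Lemma 3.4.** *Each $X_t$ has a density with values in $[c,C]$. Moreover, $G\succeq c\lambda(\psi)^2I$ and $[G]\le C$.*

*Proof.* Let $\mu_t$ be the law of $X_t$, and let $\rho_t=H_\varepsilon\mu_t$. Itô's formula gives
$$\rho_t=1-\int_0^t\operatorname{div}H_{t-s}(H_\varepsilon\mu_s')\,\mathrm ds,$$
where $\mu'_s$ is a vector measure with $|\mu_s'|\le K\mu_s$. Hence $\|\rho_t\|_\infty\le1+C\int_0^t(t-s)^{-1/2}\|\rho_s\|_\infty\,\mathrm ds$. The singular Gronwall inequality bounds $\|\rho_t\|_\infty$ uniformly in $\varepsilon$. This gives the upper bound on the density.

Let $\mathbb P_\theta$ be the path law under $\theta$ and $\psi$. Girsanov's theorem gives $\frac{\mathrm d\mathbb P_\theta}{\mathrm d\mathbb P_0}\frac{\mathrm d\mathbb P_{-\theta}}{\mathrm d\mathbb P_0}\ge e^{-K^2T}$. So every functional $F\ge0$ satisfies
$$(\mathbb E_0F)^2\le C\,\mathbb E_\theta F\;\mathbb E_{-\theta}F .$$
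Under $\mathbb P_0$, each $X_t$ is uniform and $G$ is the matrix in (2.2). For $\varphi\ge0$ and $|v|=1$, take first $F=\varphi(X_t)$ and then $F=\int_0^T\varphi(X_t)(v\cdot\bar U_t)^2\,\mathrm dt$. In both cases $\mathbb E_{-\theta}F\le C\int\varphi$. The two lower bounds follow.

For regularity, let $|\zeta|\le1$, so that $\|G_\zeta\|_\infty\le C$. The action is constant on each interval, so Itô's formula gives
$$\sum_{i<N}\mathbb E\big[\zeta(U_{t_i})\big(\varphi(X_{t_{i+1}})-\varphi(X_{t_i})\big)\big]=\int_{\mathbb T}\big(\tfrac12G_\zeta\Delta\varphi+\nabla\varphi\cdot\theta G_{\zeta\bar u}\big).$$
The left side has modulus at most $CN\|\varphi\|_1$. Therefore
$$\|\Delta G_\zeta-2\operatorname{div}(\theta G_{\zeta\bar u})\|_\infty\le C/\tau .\tag{3.11}$$
The components of $\zeta\bar u$ are again bounded by $1$. For fixed $\tau$ and $r\in(n,\infty)$, elliptic regularity thus bounds all the $G_\zeta$ first in $W^{1,r}$ and then in $W^{2,r}$. So $\mathfrak m=\sup_{|\zeta|\le1}\|\nabla G_\zeta\|_\infty$ is finite.

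By (3.11), $\tau\|\Delta G_\zeta\|_\infty\le C+C\tau\mathfrak m$. The identity $G_\zeta=H_\tau G_\zeta-\frac12\int_0^\tau H_t\Delta G_\zeta\,\mathrm dt$ then gives $\sqrt\tau\,\mathfrak m\le C+C\tau\mathfrak m$. For small $\tau_0$ we conclude that $\sqrt\tau\,\mathfrak m\le C$ and $[G_\zeta]\le C$. ∎

### 3.3 Regret analysis of the least-squares algorithm

**Step 1: Analysis of the performance gap.** For two policies, define $\operatorname{dist}(\psi,\psi')^2=\tau\sum_i\|\psi_i-\psi_i'\|_2^2$.

**Proposition 3.5.** *For all $\theta,\theta'\in\Theta$ and every policy $\psi$,*
$$J^\theta(\psi^{\theta'})-J^\theta(\psi^\theta)\le C\|\theta-\theta'\|_\tau^2,\qquad J^\theta(\psi)-J^\theta(\psi^\theta)\ge c\operatorname{dist}(\psi,\psi^\theta)^2 .$$

*Proof.* Telescoping along the trajectory generated by $\psi$ gives
$$J^\theta(\psi)-J^\theta(\psi^\theta)=\sum_{i<N}\mathbb E\big[Q_i^\theta(X_{t_i},\psi_i(X_{t_i}))-V_i^\theta(X_{t_i})\big].$$
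Combine the density bounds of Lemma 3.4 with Proposition 3.3(3) and with (3.8), respectively. ∎

**Step 2: Error bound for the estimator.**

**Proposition 3.6.** *If the data in (2.3) consist of $m$ independent episodes under $\theta^\star\in\Theta$ and a policy $\psi$ with $\lambda(\psi)>0$, then*
$$\mathbb E\|\hat\theta-\theta^\star\|_\tau^2\le C\lambda(\psi)^{-16}D(m)/m .$$

*Proof.* Put $\beta=\nu^{-1}(1+\tau\nu^2)^{-1}$. Since $\Theta$ is bounded in $H^1$, we have $\|\theta-P_\nu\theta\|_\tau\le C\beta$ on $\Theta$. We first show that
$$\mathcal E:=\|\widehat Y-\Pi_{2\nu}(\theta^\star G)\|_\tau+\|(1-\tau\Delta)^{-1/2}(\widehat G-\Pi_{4\nu}G)\|_2+\beta$$
satisfies
$$\mathbb E\,\mathcal E^2\le CD(m)/m.\tag{3.12}$$

Replace the sums over $s$ in $\widehat Y$ and $\widehat G$ by the integrals
$$\int_0^T\chi_{-k}(X_t)\,\mathrm dX_t\,\bar U_t^\top\qquad\text{and}\qquad\int_0^T\chi_{-k}(X_t)\bar U_t\bar U_t^\top\,\mathrm dt .$$
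Freezing $\chi_{-k}(X_t)$ on the grid changes each coefficient by at most $C\nu\sqrt h$ in $L^2(\mathbb P)$. Reducing increments modulo $\mathbb Z^n$ changes it by at most $Ch$, because each increment has eighth moment at most $Ch^4$. The total contribution to $\mathbb E\,\mathcal E^2$ is at most $C\nu^{n+2}h\le C/m$.

The means of the two integrals are the Fourier coefficients of $\theta^\star G$ and $G$. Both integrals have second moment at most $C$. When $\tau|k|^2\ge1$, the second one admits a better bound. Indeed,
$$2\pi^2|k|^2\int_{t_i}^{t_{i+1}}\chi_k(X_t)\,\mathrm dt=\chi_k(X_{t_i})-\chi_k(X_{t_{i+1}})+\int_{t_i}^{t_{i+1}}\nabla\chi_k(X_t)\cdot\mathrm dX_t$$
has $L^2(\mathbb P)$ norm at most $C|k|\sqrt\tau$. Summing over the $N$ intervals shows that, for every $k$, the second integral has second moment at most $C(1+\tau|k|^2)^{-1}$. By independence of the episodes,
$$\mathbb E\,\mathcal E^2\le\frac Cm\sum_{|k|_\infty\le4\nu}(1+\tau|k|^2)^{-2}+C\beta^2 .$$
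Since $\nu^{-2}\le\nu^n/m$, this proves (3.12).

The rest of the argument is deterministic. By frequency support, $\Pi_{2\nu}((P_\nu\theta)\Pi_{4\nu}G)=\Pi_{2\nu}((P_\nu\theta)G)$. So the residual in (2.3) equals
$$\begin{aligned}&\Pi_{2\nu}\big((P_\nu(\theta^\star-\theta))G\big)+\big(\widehat Y-\Pi_{2\nu}(\theta^\star G)\big)\\&\qquad+\Pi_{2\nu}\big((\theta^\star-P_\nu\theta^\star)G\big)-\Pi_{2\nu}\big((P_\nu\theta)(\widehat G-\Pi_{4\nu}G)\big).\end{aligned}$$
By (3.4) and Lemma 3.4, the last three terms have $\|\cdot\|_\tau$ norm at most $C\mathcal E$, uniformly over $\theta\in\Theta$. Put $v=P_\nu(\theta^\star-\hat\theta)$. Comparing the residuals at $\hat\theta$ and $\theta^\star$ gives $\|\Pi_{2\nu}(vG)\|_\tau\le C\mathcal E$.

Let $\mu=c\lambda(\psi)^2$ be the lower bound on $G$. As $\Pi_{2\nu}v=v$, we have $\mu\|v\|_2^2\le\langle\Pi_{2\nu}(vG),v\rangle$. Hence $\|v\|_2\le C\mu^{-1}(1+\tau\nu^2)\mathcal E$. It follows that
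$$\|vG\|_\tau\le\|\Pi_{2\nu}(vG)\|_\tau+(1+\tau\nu^2)^{-1}\|vG\|_2\le C\mu^{-1}\mathcal E .$$
Differentiating the matrix inverse gives $[G^{-1}]\le C\mu^{-3}$, so (3.4) yields $\|v\|_\tau\le C\mu^{-4}\mathcal E$. Finally, $\|\hat\theta-\theta^\star\|_\tau\le\|v\|_\tau+C\beta$, and (3.12) completes the proof. ∎

**Step 3: Proof of Theorem 2.2.** For $v=\theta-\theta^\star$ and $s\le1$,
$$\|v\|_\infty\le\|v-H_sv\|_\infty+\|H_sv\|_\infty\le C\sqrt s+Cs^{-1-n/4}\|v\|_\tau .$$
By (3.10), there is therefore $\delta=c\alpha^C$ such that $\|\theta-\theta^\star\|_\tau\le\delta$ implies $\lambda(\psi^\theta)\ge\alpha/2$. Define
$$\varepsilon_\ell=\mathbb E\|\theta_\ell-\theta^\star\|_\tau^2,\qquad r_\ell=2^{-\ell}D(2^\ell),\qquad B_\ell=\{\|\theta_\ell-\theta^\star\|_\tau>\delta\}.$$
Then $\mathbb P(B_\ell)\le\varepsilon_\ell/\delta^2$, and $r_\ell\le C2^{-2\ell/(n+2)}=C\kappa_\ell^{32}$.

The policy used in cycle $\ell$ always has excitation at least $c\kappa_\ell$. Proposition 3.6, applied conditionally on the earlier cycles, gives $\varepsilon_{\ell+1}\le C\kappa_\ell^{-16}r_\ell$. In particular, $\varepsilon_\ell\le C\kappa_\ell^{16}$ for all $\ell$.

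Let $\ell_0$ be the first index with $\kappa_{\ell_0}\le\alpha/2$, so that $2^{\ell_0}\le C\alpha^{-C}$. For $\ell\ge\ell_0$, outside $B_\ell$ the algorithm selects the greedy policy, and its excitation is at least $\alpha/2$. A second application of Proposition 3.6 gives
$$\varepsilon_{\ell+1}\le Cr_\ell\big(\alpha^{-16}+\kappa_\ell^{-16}\,\mathbb P(B_\ell)\big)\le Cr_\ell(\alpha^{-16}+\delta^{-2})\le C_\alpha r_\ell .$$

The regret of any episode is at most $C$. Episode $m$ belongs to cycle $\ell$ when $2^\ell\le m<2^{\ell+1}$. If $\ell>\ell_0$, Proposition 3.5 bounds its expected regret by
$$C\varepsilon_\ell+C\,\mathbb P(B_\ell)\le C_\alpha r_{\ell-1}\le C_\alpha D(m)/m .$$
Summing over $m$ and using (2.4), we obtain
$$\mathbb E\operatorname{Reg}(M)\le C2^{\ell_0}+C_\alpha\sum_{l=0}^{l_M}2^{nl}\omega_l\sum_{m=2^{(n+2)l}}^M\frac1m\le C_\alpha\Gamma(M,\tau).$$
Since $\sum_\ell\mathbb P(B_\ell)<\infty$, the last assertion follows from the Borel–Cantelli lemma. ∎

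### 3.4 Analysis of the lower bounds

Assume (2.5), and let $\mathbf e$ be the first coordinate vector of $\mathbb R^n$. We use models $\theta=(\mathbf e,g)$ with $\|g\|_{\rm Lip}\le\varepsilon\le\frac12$, and index all objects by $g$. For $g=0$ we have $\psi^0=0$ and $V_i^0=V^0(t_i,\cdot)$, where
$$V^0(t,x)=\int_0^{T-t}e^{-2\pi^2s}\cos\big(2\pi(x_1+s)\big)\,\mathrm ds .$$
Put $a=\partial_{x_1}V^0$ and $a_i=a(t_i,\cdot)$. The function $a$ is smooth, and $a(\cdot,x)$ is nonconstant for every $x$. By compactness,
$$\int_0^T\bar a(t,x)\bar a(t,x)^\top\,\mathrm dt\succeq cI,\qquad x\in\mathbb T .\tag{3.13}$$

**Step 1: A reverse stability estimate.** Let $\mathcal A=\tau^{-1}\int_0^\tau S_s^{\mathbf e}\,\mathrm ds$. In this step, constants do not depend on $\varepsilon$.

**Lemma 3.7.** *Let $\varepsilon$ be small, let $\|g\|_{\rm Lip},\|g'\|_{\rm Lip}\le\varepsilon$, and put $\gamma=\mathbf e\cdot(g-g')$ and $\sigma=\|g-g'\|_{(p)}$. Then*
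$$\big\|\psi_i^g-\psi_i^{g'}+\tfrac12\mathcal A(a_i\gamma)\big\|_p\le C(\varepsilon+\sqrt\tau)\,\sigma .$$

*Proof.* By (3.2),
$$w^{\mathbf e+zg}[V^0_{i+1}](\tau)=V_i^0+z\int_0^\tau S_s^{\mathbf e+zg}\big(a(t_i+s)\,\mathbf e\cdot g\big)\,\mathrm ds .\tag{3.14}$$
Insert this in the dynamic program, and use $\operatorname{Lip}(S^{\mathbf e+ug}_sv)\le e^{s}\operatorname{Lip}v$ for $u\in\mathbb U$. This gives
$$\operatorname{Lip}(V_i^g-V_i^0)\le e^\tau\big(\operatorname{Lip}(V^g_{i+1}-V^0_{i+1})+C\varepsilon\tau\big).$$
Hence $\operatorname{Lip}(V_i^g-V_i^0)\le C\varepsilon$, and likewise for $g'$.

Proposition 3.3(2) gives $|\psi_i^g|,|\psi_i^{g'}|\le C\varepsilon<1$, so both minimizers are interior. Subtracting their first-order conditions and using Proposition 3.3 yields
$$\big\|2\tau(\psi_i^g-\psi_i^{g'})+\partial_uE_i(\cdot,\psi_i^{g'})\big\|_p\le C\tau^{3/2}\sigma ,\tag{3.15}$$
with $E_i$ as in (3.9). For $b=\mathbf e+zg$ and $b'=\mathbf e+zg'$, we decompose
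$$\begin{aligned}E_i(\cdot,z)={}&(S^b_\tau-H_\tau)(V^g_{i+1}-V^{g'}_{i+1})+(S_\tau^b-S_\tau^{b'})(V^{g'}_{i+1}-V^0_{i+1})\\&+\big(w^b[V^0_{i+1}]-w^{b'}[V^0_{i+1}]\big)(\tau).\end{aligned}$$
On the large circle $|z|=1/\varepsilon$, the maps $b$ and $b'$ are still drifts. By (3.2), Proposition 3.3(2) and Lemma 3.2, the first two terms have norm at most $C\tau\sigma$ there, and the third has norm at most $C\tau\sigma/\varepsilon$.

Apply (3.3) with $\varrho=1/\varepsilon$, taking $j=1$ for the first two terms and $j=2$ for the third. Up to an error of norm $C\varepsilon\tau\sigma$, the function $\partial_uE_i(\cdot,\psi_i^{g'})$ then equals the derivative of the third term at $z=0$. By (3.14), this derivative is
$$\int_0^\tau S^{\mathbf e}_s\big(a(t_i+s)\gamma\big)\,\mathrm ds .$$

For $s\le\tau$ we have $\|S^{\mathbf e}_sv\|_p\le C(\tau/s)\|v\|_{(p)}$; when $p=2$ this is read off the Fourier multiplier. Also $[a(t_i+s)-a_i]\le Cs$. By (3.4), replacing $a(t_i+s)$ by $a_i$ costs at most $C\tau^2\sigma$. Substitution in (3.15) proves the lemma. ∎

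We draw two consequences. First, the multiplier of $\mathcal A$ is $(1-e^{-\zeta})/\zeta$ with $\zeta=\tau(2\pi^2|k|^2-2\pi\mathrm ik_1)$. Since $|\zeta|\le2\operatorname{Re}\zeta$, its modulus is at least $\frac12(1+\operatorname{Re}\zeta)^{-1}$. Thus $\|\mathcal Av\|_2\ge\frac12\|v\|_\tau$.

By (3.13), $B=\tau\sum_ia_i^2\ge c$ for small $\tau_0$, and so $[a_i/B]\le C$. Writing $\gamma=\tau\sum_i(a_i/B)\,a_i\gamma$ and using (3.4), we get $\|\gamma\|_\tau^2\le C\tau\sum_i\|a_i\gamma\|_\tau^2$. For small $\varepsilon$ and $\tau_0$, Lemma 3.7 therefore gives
$$\operatorname{dist}(\psi^g,\psi^{g'})\ge c\|\gamma\|_\tau\qquad\text{whenever }\|g-g'\|_\tau\le5\|\gamma\|_\tau .\tag{3.16}$$

Second, suppose that $\|g-\frac\varepsilon2\mathbf e\|_{\rm Lip}\le\varepsilon^2$. Lemma 3.7 with $p=\infty$ and $g'=0$ gives $\|4\psi_i^g/\varepsilon+a_i\|_\infty\le C(\varepsilon+\sqrt\tau)$. By (2.2) and (3.13), for small $\varepsilon$ and $\tau_0$,
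$$\lambda(\psi^g)\ge c\varepsilon^2=:\alpha_0 .\tag{3.17}$$
From now on $\varepsilon$ is fixed.

**Step 2: Reduction to estimation.** Let $\phi$ be a real Meyer wavelet of Schwartz class (Daubechies, 1992, Sections 4.2.1 and 9.3). Its Fourier transform is supported in $\{\frac13\le|\cdot|\le\frac43\}$. The periodizations of $2^{l/2}\phi(2^l\cdot-r)$, for $l\ge0$ and $0\le r<2^l$, are orthonormal.

Put $\varphi(x)=\phi(x_1)\cdots\phi(x_n)$. Let $\Phi=\varphi$ if $n=1$, and
$$\Phi=(\varphi,\,-\partial_1\partial_2^{-1}\varphi,\,0,\dots,0)\qquad\text{if }n\ge2 .$$
The field $\Phi$ is of Schwartz class, and it is divergence-free when $n\ge2$. For $j=(l,r)$ with $r\in\{0,\dots,2^l-1\}^n$, let $\Phi_j$ be the periodization of $2^{nl/2}\Phi(2^l\cdot-r)$. Write $\varphi_j=\mathbf e\cdot\Phi_j$ and $\omega_j=\omega_l$. Rapid decay gives
$$\sum_r\big(|\Phi_{l,r}|+2^{-l}|\nabla\Phi_{l,r}|\big)\le C2^{nl/2}.\tag{3.18}$$

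The $\varphi_j$ are orthonormal. At level $l$, every coordinate of every frequency has modulus in $[2^l/3,\,2^{l+2}/3]$. Consequently $\|\Phi_j\|_2\le5$, $\|\Phi_j\|_\tau^2\le C\omega_j$, and
$$\Big\|\sum\xi_j\Phi_j\Big\|_\tau\le5\Big\|\sum\xi_j\varphi_j\Big\|_\tau,\qquad\Big\|\sum\xi_j\varphi_j\Big\|_\tau^2\ge c\sum\omega_j\xi_j^2 .\tag{3.19}$$
For the last inequality, test against $v=\sum\omega_j\xi_j\varphi_j$. Each frequency belongs to at most three levels, so $\|(1-\tau\Delta)v\|_2^2\le C\sum\omega_j\xi_j^2$.

Take a finite set of levels, and widths $\delta_j=\delta_l>0$ with
$$\sum_l\delta_l\,2^{(n+2)l/2}\le c_0 .\tag{3.20}$$
Let $\xi$ be uniform on $\Xi=\prod_j[-\delta_j,\delta_j]$. Put $g_\xi=g^\circ+\sum_j\xi_j\Phi_j$, where $g^\circ\in\{0,\frac\varepsilon2\mathbf e\}$. By (3.18), we can fix $c_0$ so that $\|g_\xi-g^\circ\|_{\rm Lip}\le\varepsilon^2$. If $g^\circ=\frac\varepsilon2\mathbf e$, all these models lie in $\Theta_{\alpha_0}$ by (3.17).

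Fix an algorithm, and let $\mathcal R$ be its expected regret averaged over $\xi$. Let $\mathbb P_\xi^m$ be the law of its information before episode $m$. Write $\xi^{j,t}$ for $\xi$ with the $j$th coordinate increased by $t$.

**Lemma 3.8.** *Suppose that $\mathbb E\big[\mathbf 1_{\{\xi_j\le0\}}\operatorname{KL}(\mathbb P^m_\xi\,\|\,\mathbb P^m_{\xi^{j,t}})\big]\le I_{j,m}t^2$ for all $t\in(0,\delta_j]$. Then*
$$\mathcal R\ge c\sum_{m=1}^M\sum_j\frac{\omega_j}{\delta_j^{-2}+I_{j,m}} .$$

*Proof.* Fix $m$, and let $\hat\xi$ be a measurable minimizer of $\xi'\mapsto\operatorname{dist}(\psi^{(m)},\psi^{g_{\xi'}})$ over $\Xi$. Then
$$\operatorname{dist}(\psi^{g_{\hat\xi}},\psi^{g_\xi})\le2\operatorname{dist}(\psi^{(m)},\psi^{g_\xi}).$$
By Proposition 3.5, (3.16) and (3.19), the regret of episode $m$ is at least $c\sum_j\omega_j(\hat\xi_j-\xi_j)^2$.

The mean squared errors of $\hat\xi_j$ at $\xi$ and at $\xi^{j,t}$ sum to at least $\frac{t^2}2(1-\mathrm{TV})$, where TV is the total variation distance between the two laws. Take $t^2=(\delta_j^{-2}+4I_{j,m})^{-1}$ and integrate over $\{\xi_j\le0\}$, a set of probability $\frac12$. The Pinsker and Cauchy–Schwarz inequalities give $\mathbb E[\mathbf 1_{\{\xi_j\le0\}}\mathrm{TV}]\le\frac14$. Hence $\mathbb E(\hat\xi_j-\xi_j)^2\ge t^2/16$. ∎

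When whole trajectories are observed, the chain rule and Girsanov's theorem give
$$\operatorname{KL}(\mathbb P^m_\xi\,\|\,\mathbb P^m_{\xi^{j,t}})=\frac{t^2}2\,\mathbb E_\xi\sum_{m'<m}\int_0^T|\Phi_j(X_s^{m'})|^2\,|U_s^{m'}|^2\,\mathrm ds .\tag{3.21}$$

**Step 3: Proofs of Theorems 2.3–2.5.**

*Proof of Theorem 2.3.* Take $g^\circ=\frac\varepsilon2\mathbf e$, the levels $l\le l_M$, and $\delta_l=\frac{c_0}2\,2^{-l_M-nl/2}$. Then (3.20) holds. By (3.21) and Lemma 3.4, we may take $I_{j,m}=Cm$. Since $M\ge2^{(n+2)l_M}$, Lemma 3.8 gives
$$\mathcal R\ge c\sum_{l=0}^{l_M}2^{nl}\omega_l\sum_{m=1}^M\frac1{2^{2l_M+nl}+m}\ge c\sum_{l=0}^{l_M}2^{nl}\omega_l\,(l_M-l+1).$$
Now apply (2.4). ∎

*Proof of Theorem 2.4.* The upper bound does not use (2.5). Run $\psi^{\rm e}$ for $m$ episodes, compute (2.3), and use $\psi^{\hat\theta}$ afterwards. By Propositions 3.5 and 3.6, the expected regret is at most $C(m+MD(m)/m)$. Choose $m$ to minimize this expression.

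For the lower bound, let $m_*$ be the least positive integer with $MD(m_*)\le m_*^2$. Since $D$ is nondecreasing and $D(1)\ge\frac14$, we also have $MD(m_*)\ge m_*^2/4$. Take $g^\circ=0$, the levels $l\le l_{m_*}$, and $\delta_l=cm_*^{-1/2}$, with $c$ small enough for (3.20).

Let $\mathcal I$ be the expectation of $\sum_{m\le M}\int_0^T|U^m_s|^2\,\mathrm ds$, averaged over $\xi$. By Lemma 3.4, the conditional expectation of the $m$th term is at most
$$C\operatorname{dist}(\psi^{(m)},0)^2\le C\operatorname{dist}(\psi^{(m)},\psi^{g_\xi})^2+C\|g_\xi\|_\tau^2,$$
where we used Proposition 3.3(2) and $\psi^0=0$. The coordinates of $\xi$ are independent and centred, so $\mathbb E\|g_\xi\|^2_\tau\le CD(m_*)/m_*$. Proposition 3.5 then gives $\mathcal I\le C(\mathcal R+m_*)$.

By (3.21) and (3.18), we can choose $I_{j,m}=I_j$ so that the average of $I_j$ over each level is at most $C\mathcal I$. Lemma 3.8 and Jensen's inequality give
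$$\mathcal R\ge\frac{cMD(m_*)}{\mathcal R+m_*}\ge\frac{cm_*^2}{\mathcal R+m_*}.$$
Hence $\mathcal R\ge cm_*$. The claim follows because $\Gamma'(M,\tau)\le2m_*$. ∎

*Proof of Theorem 2.5.* In this proof, constants may depend on $\tau$ and $h$. Take $g^\circ=\frac\varepsilon2\mathbf e$. For $|z|\le2$, the drifts $b=\mathbf e+zg_\xi$ and $b'=\mathbf e+zg_{\xi'}$ are smooth and divergence-free. The transpose of $S_t^b$ is therefore $S_t^{-b}$, and the kernels satisfy $p^b_t(x,y)=p_t^{-b}(y,x)$.

For a real bounded drift and fixed $t>0$, the Gaussian estimates of Aronson (1968) bound the kernel on $\mathbb T$ above and below by positive constants. These depend only on $n$, $t$ and the bound on the drift. Formula (3.1) gives $|p_t^b|\le Cp_t^{\operatorname{Re}b}$, so the upper bound extends to complex $z$.

Put $s=h/2$. Since $p_s^b(\cdot,y)=S^b_{s/2}\,p^b_{s/2}(\cdot,y)$, Lemma 3.1 shows that $p_s^b$ is $C$-Lipschitz in $x$. By transposition it is also $C$-Lipschitz in $y$. The semigroup property gives
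$$(p_h^b-p_h^{b'})(x,y)=\big[(S_s^b-S_s^{b'})\,p_s^b(\cdot,y)\big](x)+\big[(S_s^{-b}-S_s^{-b'})\,p_s^{b'}(x,\cdot)\big](y).$$
Apply Lemma 3.2 to both terms, with $q=0$ and with $s$ in place of $\tau$. As the norms for $s$ and $\tau$ are equivalent,
$$\|p_h^b-p_h^{b'}\|_{L^2(\mathbb T\times\mathbb T)}\le C\|g_\xi-g_{\xi'}\|_\tau .$$

The kernels are entire in $z$, because they are continuous in $y$, locally uniformly bounded, and have entire Fourier coefficients. So (3.3), applied on $\mathbb T\times\mathbb T$, yields
$$\iint\sup_{u\in\mathbb U}\big|p_h^{\mathbf e+ug_\xi}-p_h^{\mathbf e+ug_{\xi'}}\big|^2\,\mathrm dx\,\mathrm dy\le C\|g_\xi-g_{\xi'}\|_\tau^2 .\tag{3.22}$$

Between consecutive observations, the action is constant and is determined by the learner's information. Apply the chain rule for relative entropy, and bound each term by $\operatorname{KL}(p\|p')\le\int(p-p')^2/p'$. The lower bound on the kernel, Lemma 3.4 and (3.22) then allow
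$$I_{j,m}=CM\|\Phi_j\|_\tau^2\le CM2^{-4l}$$
in Lemma 3.8.

Use a single level, namely the least $l\ge0$ with $2^{(n+6)l}\ge M$, and take $\delta_l=c_02^{-(n+2)l/2}$. Then $I_{j,m}\le C\delta_l^{-2}$, and
$$\mathcal R\ge cM\,2^{nl}\,2^{-4l}\,2^{-(n+2)l}=cM2^{-6l}\ge cM^{n/(n+6)} .\qquad∎$$
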